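\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{hypothesis}{Hypothesis}
\newdefinition{problem}{Problem}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}

\def\Exp{\mathbb{E}}
\def\T{\mathcal{T}}
\def\D{\mathcal{D}}
\def\A{\mathcal{A}}
\def\Sums{\mathcal{S}}
\def\gr{\mathrm{G}}
\def\pos{\operatorname{pos}}
\def\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Worst Case Capacity Misallocation\\ of Ordinal Divide-and-Conquer Rules\\ for the 0-1 Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Divide-and-Conquer method of Morales and Mart\'inez distributes the items and the capacity of a 0-1 knapsack instance among subproblems, using the weights and the efficiency order of the items. We call such a rule ordinal, and ask how much capacity must afterwards be moved between the subproblems to recover an optimal solution. For integer weights at most $\omega$ and $2^h$ subproblems of balanced size, with $\omega$ large and $2\le 2^h\le\omega$, we determine the worst case answer up to absolute constants. It is $\omega^{5/4}2^{3h/4}$ in expectation for the best randomized ordinal rule, and $\omega^{3/2}\sqrt h+\omega^{5/4}2^{3h/4}$ for the best deterministic one. The odd/even split of the original method needs order $\omega^2$ even with the best ordinal choice of capacities. For unrestricted weights, its worst case ratio $1/2$ cannot be improved by trying any fixed number of such choices.
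\end{abstract}

\end{frontmatter}

\section{Introduction}

In the 0-1 knapsack problem (0-1KP) one selects, among items with given weights and profits, a most profitable subset whose weight stays within a given capacity. The items interact only through that capacity. Hence, if they are distributed among several smaller knapsacks, there is always a way of sharing the capacity for which nothing is lost. The difficulty lies in finding the right shares before the problem has been solved.

The Divide-and-Conquer (D\&C) method of Morales and Mart\'inez \cite{MM19,MM20}, extended to other problems in \cite{Mor21}, reads the shares from the greedy solution. It sorts the items by efficiency, separates the odd positions from the even ones, gives each half the weight of its greedy items plus half of the slack, and recurses. Theorem 3 of \cite{MM20} certifies one half of the optimal value. Remark 4 there identifies the ideal situation, in which an optimal solution fits the chosen capacities. The purpose of this paper is to determine how close to that situation a method of this kind can come, allowing any balanced split of the items and any choice of capacities based on the same information.

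\subsection{Literature Review}

Predicting the weight that an optimal solution places in each part of a partition is a basic step in exact knapsack algorithms, because the prediction error sets the width of the dynamic programming tables. Bringmann and Cassis \cite{BC23} use a random partition for this purpose, and He and Xu \cite{HX24} use a random order. For $\mu$ items of weight at most $\omega$, the error in \cite{HX24} is $\omega\sqrt\mu$ up to logarithms. Their reduction of the number of items turns this into $\omega^{3/2}$, again up to logarithms. This is the best bound in terms of $\omega$ that we have found in the literature, and we have found no lower bound covering all partitions. Deterministic substitutes for random partitions have been developed for related tasks \cite{Chan26,JPS26}.

A second line of work compares optimal and greedy solutions. Some optimal solution differs from the greedy one in $O(\omega)$ items \cite{EW20,PRW21}. Chen, Lian, Mao and Zhang \cite{CLMZ24} and Jin \cite{Jin23} showed that these items have only about $\sqrt\omega$ distinct weights. Refinements involving multiplicities and the distance to the split item appear in \cite{CLMZ24}, in Bringmann \cite{Bri24} and in Vaughn \cite{Vau26}. Our upper bounds rest on estimates of this type. The cited versions lose logarithmic factors, which would hide the factor $\sqrt h$ below, so we prove the version that we need in \textsc{Section} \ref{sec:structure}.

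\subsection{Contributions}

The \emph{misallocation} of a division is the least capacity that has to be moved between its subproblems to make it exact. A rule is \emph{ordinal} if it sees the capacity, the weights and the efficiency order, but not the profits. The subproblems are always solved with full knowledge of the profits.

Our main result (\textsc{Corollary} \ref{cor:main}) concerns ordinal rules that produce $2^h$ subproblems of balanced size. For large $\omega$ and $2\le2^h\le\omega$, the least worst case misallocation is
\[
\Theta\big(\omega^{5/4}\,2^{3h/4}\big)\quad\text{(randomized, in expectation)},\qquad
\Theta\big(\omega^{3/2}\sqrt h+\omega^{5/4}\,2^{3h/4}\big)\quad\text{(deterministic)}.
\]
For one iteration, the exponent $3/2$ known for uniformly random splitting thus improves to $5/4$, and no ordinal rule improves it further. The lower bounds hold regardless of running time. The randomized upper bound is attained by a rule that only sorts and shuffles, whereas the deterministic one is an existence result.

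We also find the limits of the odd/even split of \cite{MM20}. With ordinal capacities its worst case misallocation is at least $\omega(\omega-6)/4$, even in expectation (\textsc{Theorem} \ref{thm:parity}). For unrestricted weights, its ratio $1/2$ remains tight when the best of any fixed number of ordinal capacity splits is kept (\textsc{Theorem} \ref{thm:half}).

\section{Preliminaries}

We write $[\mu]=\{1,\dots,\mu\}$, $\#X$ for the cardinality of $X$, and $y^+=\max\{y,0\}$. Logarithms have base two. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript. \emph{Random signs} are independent and uniform on $\{-1,1\}$. For a set of items $U$ we put $w(U)=\sum_{i\in U}w(i)$, similarly $p(U)$, and $\Sums(U)=\{w(F):F\subseteq U\}$.

\subsection{The Problem}

\begin{problem}[0-1KP]
An instance $\Pi$ consists of a capacity $\delta$ and weights $w(1),\dots,w(\mu)$, all positive integers, and positive profits $p(1),\dots,p(\mu)$. The task is to find
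\[
z^*=\max\{p(x):x\subseteq[\mu],\ w(x)\le\delta\}.
\]
The \textbf{efficiency} of item $i$ is $g(i)=p(i)/w(i)$.
\end{problem}

We keep the assumptions of \cite{MM20} and name an integer bound $\omega\ge2$ for the weights.

\begin{hypothesis}\label{hyp}
Every instance satisfies $g(1)\ge\dots\ge g(\mu)$, $w([\mu])>\delta$, and $w(i)\le\min\{\delta,\omega\}$ for all $i$.
\end{hypothesis}

The \textbf{split item} is the least $s$ with $w([s])>\delta$. The \textbf{greedy solution} is $x^{\gr}=[s-1]$, and its \textbf{slack} is $\delta-w(x^{\gr})$.

\subsection{The Divide-and-Conquer Approach}

\begin{definition}[Divisions]
\begin{enumerate}[(i)]
\item A \textbf{division} $\T$ is a partition of $[\mu]$ into possibly empty \textbf{leaves} $V_1,\dots,V_\nu$, together with integers $\delta_1,\dots,\delta_\nu\ge0$ of sum $\delta$. Its value $z^*_\T$ is the sum of the optimal values of the subproblems with items $V_\ell$ and capacity $\delta_\ell$.
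\item It is \textbf{balanced of height $h$} if $\nu=2^h$ and $\#V_\ell\le\lceil\mu/\nu\rceil$ for all $\ell$. It is a \textbf{parity division} if no leaf contains both an odd and an even index.
\item Its \textbf{misallocation} is
\[
\Delta(\Pi,\T)=\min_{x\text{ optimal for }\Pi}\ \sum_{\ell=1}^\nu\big(w(x\cap V_\ell)-\delta_\ell\big)^+ .
\]
\end{enumerate}
\end{definition}

We have $z^*_\T=z^*$ exactly when some optimal solution fits all the leaves. Moreover, for a feasible $x$ the unused capacity of the leaves is at least their total deficit. Therefore $\Delta(\Pi,\T)$ is the least capacity that must be transferred between leaves to obtain $z^*_\T=z^*$.

\begin{example}
Let $\delta=40$ and $p=w=(4,5,4,5,4,5,4,5,5,5,5,5)$. The greedy solution takes eight items and leaves slack $4$. The method of \cite{MM20} gives capacity $16+2$ to the odd items and $20+2$ to the even items, so $z^*_\T=18+20$. The only optimal solution consists of the eight items of weight $5$, and it needs the capacities $10$ and $30$. The misallocation is $8$.
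\end{example}

\begin{definition}[Ordinal rules]
An \textbf{ordinal rule} assigns a division to the data $(\delta,w(1),\dots,w(\mu))$, where the items are numbered as in \textsc{Hypothesis} \ref{hyp}. A randomized ordinal rule assigns a probability distribution on divisions. Define
\[
\Delta_{\mathrm{det}}(\omega,h)=\inf_{\text{deterministic}}\ \sup_\Pi\ \Delta(\Pi,\T),\qquad
\Delta_{\mathrm{rand}}(\omega,h)=\inf_{\text{randomized}}\ \sup_\Pi\ \Exp\,\Delta(\Pi,\T).
\]
The infima run over ordinal rules whose divisions are balanced of height $h$. The suprema run over instances with any number of items and weights at most $\omega$.
\end{definition}

\begin{remark}\label{rem:source}
\begin{enumerate}[(i)]
\item Some restriction on the rule is necessary, since a rule that first solves $\Pi$ achieves $\Delta=0$.
\item Algorithm 2 of \cite{MM20} computes each split from ordinal data. It consults the profits only in a \textbf{branching test}, which at the root reads $p(x^{\gr})\ge\max_ip(i)$. If the root is split, the leaves of its tree form a parity division. They also satisfy $w(x^{\gr}\cap V_\ell)\le\delta_\ell$, by the proof of Theorem 3 in \cite{MM20}.
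\end{enumerate}
\end{remark}

\subsection{Results from Combinatorics and Probability}

We use two theorems of Lev. Here $mA$ is the set of sums of $m$ elements of $A$, with repetitions allowed, and $0A=\{0\}$.

\begin{theorem}\label{thm:lev}
\begin{enumerate}[(i)]
\item Let $A$ be a set of integers with minimum $0$, maximum $L\ge1$ and $\gcd A=1$. Then $\#(mA)-\#((m-1)A)\ge\min\{L,\,m(\#A-2)+1\}$ for all $m\ge1$.
\item Let $A_1,\dots,A_k\subseteq\{0,\dots,l\}$ have at least $n\ge3$ elements each, none of them being contained in an arithmetic progression of difference greater than $1$. If $k\ge2\lceil(l-1)/(n-2)\rceil$, then $A_1+\dots+A_k$ contains at least $k(n-1)$ consecutive integers.
\end{enumerate}
\end{theorem}
\begin{proof}
See \cite{Lev96} for (i) and Corollary 1 in \cite{Lev10} for (ii).
\end{proof}

\begin{theorem}\label{thm:prob}
Let $\eps=(\eps_1,\dots,\eps_n)$ be random signs.
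\begin{enumerate}[(i)]
\item $\Exp|\sum_i\eps_ib_i|\ge\|b\|_2/\sqrt3$ for all $b\in\mathbb R^n$.
\item $\Exp\max_{j\le n}|\eps_1+\dots+\eps_j|^4\le10n^2$.
\item Let $f:\mathbb R^n\to\mathbb R$ be convex and $\tau$-Lipschitz for the Euclidean norm, and let $\nu\ge1$. The maximum of $2^\nu$ random variables, each distributed as $f(\eps)$, has expectation at most $\Exp f(\eps)+C\tau\sqrt\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (i) and (ii) are the inequalities of Khintchine and Doob. Part (iii) follows by a union bound from $\mathbb P(f(\eps)>\Exp f(\eps)+t)\le\exp(-t^2/(8\tau^2))$, which is Theorem 6.10 of \cite{BLM13} rescaled to $[-1,1]$.
\end{proof}

The next three lemmas concern items with integer weights in $[\omega]$. The first one combines the growth argument of Erd\H{o}s and Heilbronn \cite{EH64} with Lev's theorems, in the spirit of Conlon, Fox and Pham \cite{CFP21}.

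\begin{lemma}\label{lem:dichotomy}
There is an absolute constant $C_1$ with the following property. Let $U$ consist of $\rho$ items of each of $P$ distinct weights, and let $j$ be an integer with $C_1\log^2\omega\le j\le P\rho/4$. Then some $U'\subseteq U$ with $\#U'\le2j$ satisfies one of the following.
\begin{enumerate}[(a)]
\item $\#\Sums(U')\ge cPj^2$.
\item $\Sums(U')\supseteq\{a,a+d,\dots,a+H\}$, where $d\in[\omega]$ divides $a$ and $H$, and $H/d\ge Pj/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We draw at most $2j$ items from $U$, without replacement. The set $Q$ of weights of the undrawn items therefore always has at least $P/2$ elements. Put $d=\gcd Q$ and $L=(\max Q)/d$. As items are drawn, $L$ never increases, and it is at least halved whenever $d$ changes.

\emph{Step 1: one draw.} We claim that for every finite nonempty $X\subseteq\mathbb Z$ there is $u\in Q$ with
\begin{equation}\label{eq:growth}
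\#\big((X+u)\setminus X\big)\ge\tfrac1{64}\min\big\{\#X,\ \sqrt{P\,\#X},\ L\big\}.
\end{equation}
Let $A=\{0\}\cup\{u/d:u\in Q\}$. The $i$-th increment in \textsc{Theorem} \ref{thm:lev} (i) is at least $\min\{L,iP/4\}$; this includes the case $\#Q=1$, where $L=1$. Summing gives $\#(mA)\ge\frac m8\min\{L,mP\}$, which is at least $2\#X$ for
\[
m=\big\lceil\max\{16\,\#X/L,\ 4\sqrt{\#X/P}\}\big\rceil .
\]
Since $\sum_{y\in\mathbb Z}\#(X\cap(X+y))=(\#X)^2$, some sum $y$ of at most $m$ elements of $Q$ has $\#((X+y)\setminus X)\ge\#X/2$. The left side is subadditive in $y$, so it is at least $\#X/(2m)$ at some $u\in Q$. This implies \eqref{eq:growth}.

\emph{Step 2: one run.} A \emph{run} of length $t$ starts from $X=\{0\}$ and repeats the following $t$ times: draw an item whose weight $u$ satisfies \eqref{eq:growth}, and replace $X$ by $X\cup(X+u)$. Thus $X$ is the set of subset sums of the items of the run. There is an absolute constant $C_0\ge1024$ such that
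\begin{equation}\label{eq:run}
L\ge\Lambda>0\text{ throughout the run, and }t\ge C_0(\log\omega+\Lambda/P)
\quad\Longrightarrow\quad \#X\ge t\Lambda/128\text{ at its end}.
\end{equation}
Indeed, each draw adds at least $\frac1{64}\min\{\#X,\sqrt{P\#X},\Lambda\}$ elements. If the first term is the minimum, then $\#X\le P\le\omega$ and $\#X$ grows by a factor of at least $65/64$. This happens $O(\log\omega)$ times. If the second term is the minimum, then $P\le\#X\le\Lambda^2/P$ and $\sqrt{\#X}$ grows by at least $\sqrt P/192$. This happens at most $1+192\Lambda/P$ times. For large $C_0$, at least half of the draws therefore add $\Lambda/64$ elements or more.

\emph{Step 3: the alternative.} Let $\eta>0$ be a constant, small in terms of $C_0$, and let $C_1$ be large. Make a run of length $\lfloor j/2\rfloor$. If $L\ge\eta Pj$ throughout, then \eqref{eq:run} gives (a). Otherwise $L<\eta Pj$ from now on, and we continue in stages.

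Let $d_0,L_0$ be the values of $d,L$ at the start of a stage, and put $t=\lceil C_0(\log\omega+L_0/P)\rceil$. The stage consists of $2048$ runs of length $t$. Each run is supplemented by at most $\log\omega$ draws, which make the greatest common divisor of its weights equal to $d_0$. As soon as $L\le L_0/2$, we abandon the stage and start a new one. Until then $\gcd Q=d_0$, so each supplementary draw can be chosen to reduce the divisor of the run by at least half.

The value $L_0$ is at least halved from one stage to the next. Hence one of the first $1+\log\omega$ stages is completed, and the stages up to that one use at most $C(\log^2\omega+\eta j)\le j/2$ draws in total.

In the completed stage, divide the subset sums of each supplemented run by $d_0$. We get $2048$ subsets of $\{0,\dots,2tL_0\}$. Each contains $0$, has greatest common divisor $1$, and has at least $tL_0/256\ge4$ elements by \eqref{eq:run}. By \textsc{Theorem} \ref{thm:lev} (ii), the subset sums of the drawn items contain $L_0+1$ consecutive multiples of $d_0$. Finally, draw a heaviest remaining item $j$ more times. Its weight is a multiple of $d_0$ between $d_0P/2$ and $d_0L_0$, so each such draw extends the progression by at least $P/2$ terms. This gives (b).
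\end{proof}

\begin{definition}[Gadgets]
For disjoint sets of items $U,S$ put $\sigma(F)=w(F\cap U)-w(F\cap S)$. A \textbf{gadget} is a set $G\subseteq U\cup S$ with $0\le\sigma(G)\le3\omega$. Its \textbf{levels} are the distinct values $\sigma(F)$, $F\subseteq G$, that lie in $(0,\sigma(G)]$.
\end{definition}

The removal of blocks divisible by $d$ in the next proof is a standard device, see for instance Lemma 5 in \cite{Vau26}.

\begin{lemma}\label{lem:gadget}
Let $\omega$ be large and let $U,P,j$ be as in \textsc{Lemma} \ref{lem:dichotomy}. Let $S$ be disjoint from $U$, with $\Sums(U)\cap\Sums(S)=\{0\}$ and $w(S)\ge\min\{w(U),2j\omega\}$. Then $U\cup S$ contains a gadget with at least $cPj$ levels.
\end{lemma}
\begin{proof}
Take $U'$ from \textsc{Lemma} \ref{lem:dichotomy}, so that $w(S)\ge w(U')$. We first find a set $G_0\subseteq U\cup S$ with $G_0\cap U=U'$, and a set $Y$ of values of $\sigma$ on subsets of $G_0$, such that
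\[
Y\subseteq[0,\sigma(G_0)],\qquad\max Y-\min Y\le\omega,\qquad\#Y\ge cPj .
\]
In case (a), take $G_0=U'$ and cover $\Sums(U')$ by $2j$ intervals of length $\omega$; one of them supplies $Y$. In case (b) with $H\le4\omega$, do the same with four intervals covering the progression.

Suppose that (b) holds with $H>4\omega$. Remove from $S$, for as long as possible, nonempty subsets whose weight is at most $H$ and divisible by $d$. The total removed weight never exceeds $a$, because the first total above $a$ would be a positive term of the progression. The remaining items thus weigh at least $w(U')-a\ge H$. Take $k=\lfloor H/(2\omega)\rfloor$ of them, with partial sums $0=s_0<\dots<s_k\le H/2$. These sums are distinct modulo $d$, since no further removal was possible.

Let $G_0$ consist of $U'$ and these $k$ items. Then $\sigma(G_0)\ge a+H/2\ge a+\omega$. Let $Y$ be the set of integers $y\in[a,a+\omega]$ for which some $y+s_i$ is divisible by $d$. Such a number $y+s_i$ lies in the progression, so $y$ is a value of $\sigma$. Moreover $\#Y\ge k\lfloor\omega/d\rfloor\ge H/(8d)\ge Pj/16$.

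It remains to trim $G_0$. Put unused items of $S$, one at a time, into a set $D$ until $\min Y-w(D)\in[0,\omega)$. Then put unused items into a set $D'$ until $\sigma(G_0)-\max Y-w(D')\in[0,\omega)$. While this process is unfinished, the weight taken from $S$, including $G_0\cap S$, is less than $w(G_0\cap S)+\sigma(G_0)=w(U')$. Hence $S$ is not exhausted. For $G=G_0\cup D\cup D'$ we get
\[
\sigma(G)=\big(\min Y-w(D)\big)+\big(\max Y-\min Y\big)+\big(\sigma(G_0)-\max Y-w(D')\big)\in[0,3\omega].
\]
The numbers $y-w(D)$, $y\in Y$, are values of $\sigma$ on subsets of $G$ and lie in $[0,\sigma(G)]$. All but at most one of them are levels.
\end{proof}

The last lemma extends the pigeonhole argument on partial sums used in \cite{EW20,PRW21}.

\begin{lemma}\label{lem:chain}
Let $G_1,\dots,G_m$ be disjoint gadgets with more than $4\omega$ levels in total. Let $R\subseteq S$ be disjoint from them, with $w(R)\ge\sum_b\sigma(G_b)$. Then there is a nonempty $T\subseteq R\cup\bigcup_bG_b$ with $\sigma(T)=0$ and $\sigma(T\cap G_b)\ge0$ for all $b$.
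\end{lemma}
\begin{proof}
Let $Z_0=\emptyset$. Obtain $Z_b$ from $Z_{b-1}\cup G_b$ by adding items of $R$ until $\sigma\le0$. The bound on $w(R)$ makes this possible, and $\sigma(Z_b)\in(-\omega,0]$. For each level of each $G_b$, choose $F\subseteq G_b$ realizing it and form $Z_{b-1}\cup F$. On these sets $\sigma$ takes integer values in $(-\omega,3\omega]$. Hence two of them, $Z_{b-1}\cup F$ and $Z_{b'-1}\cup F'$, have the same value. Necessarily $b\ne b'$, say $b<b'$, and then the first set is contained in the second. Let $T$ be their difference. It contains $F'\ne\emptyset$, and it meets each gadget in $\emptyset$, in $G_b\setminus F$, in $F'$ or in the whole gadget. All these sets have $\sigma\ge0$.
\end{proof}

\section{Structural Analysis of 0-1KP}\label{sec:structure}

In this section we bound the difference between the greedy solution and a suitable optimal solution.

\subsection{The changed items}

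Replace $g(i)$ by $g(i)-\kappa i$, keeping the weights. For small $\kappa>0$ the efficiencies become strictly decreasing and stay positive, and every optimal solution of the new instance is optimal for $\Pi$. Fix one such solution $x^*$. In this section $g$ and $p$ refer to the perturbed instance.

The two \textbf{sides} are $I_-=[s-1]$ and $I_+=\{s,\dots,\mu\}$. The set of \textbf{changed} items is $E=x^*\triangle x^{\gr}$. Choose $\gamma$ strictly between $g(s)$ and $g(s-1)$, and put $e(i)=|g(i)-\gamma|>0$. Every $x\subseteq[\mu]$ satisfies
\begin{equation}\label{eq:cost}
p(x)-p(x^{\gr})=\gamma\big(w(x)-w(x^{\gr})\big)-\sum_{i\in x\triangle x^{\gr}}e(i)w(i).
\end{equation}
The following facts are standard \cite{EW20,PRW21}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item $|w(x^*)-w(x^{\gr})|<\omega$.
\item $\Sums(E\cap I_-)\cap\Sums(E\cap I_+)=\{0\}$.
\item If $U$ and $S$ lie on the same side, $U\cap E=\emptyset$, $S\subseteq E$ and $w(U)=w(S)$, then $\sum_{U}e(i)w(i)\ge\sum_{S}e(i)w(i)$.
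\item $\#E<2\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both solutions omit an item that does not fit, so both weights lie in $(\delta-\omega,\delta]$. This gives (i). If (ii) or (iii) failed, deleting the two subsets from $E$, respectively replacing $S$ by $U$ in $E$, would preserve the weight of $x^*$ and increase its profit by \eqref{eq:cost}.

For (iv), count weights positively on $I_+$ and negatively on $I_-$. List $E$ by taking a positive term when the partial sum is at most $0$ and a negative term otherwise. When the required kind runs out, append the rest. By (i), all partial sums lie in $(-\omega,\omega]$, and by (ii) they are distinct.
\end{proof}

\begin{definition}[Classes and positions]\label{def:classes}
A \textbf{class} $\alpha$ is the set of all items of one side having a given weight $w_\alpha$. It is ordered by increasing $e$, that is, by decreasing index on $I_-$ and by increasing index on $I_+$. Its $i$-th item is denoted by $(\alpha,i)$. If $\#\alpha\ge r$, the \textbf{position} $\pos_r(\alpha)$ is the number of classes $\alpha'$ of the same side with $\#\alpha'\ge r$ and $e(\alpha',r)\le e(\alpha,r)$.
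\end{definition}

Classes, their orders and their positions are determined by the ordinal data. By \textsc{Lemma} \ref{lem:basic} (iii), the changed items of $\alpha$ are its first $n(\alpha)$ items, for some $n(\alpha)<2\omega$.

\subsection{Proximity estimates}

Let $\D$ be the set of powers of two in $[1,2\omega]$.

\begin{theorem}\label{thm:prox}
Let $\omega$ be large. Consider the classes of one side, and let $k_r$ be the number of those with $n(\alpha)\ge r$. Then
\begin{align}
\sum_{r\in\D}r\,k_r^2&\le C\omega,\label{eq:proxA}\\
\sum_{r\in\D}\ \sum_{\alpha:\,n(\alpha)\ge2r}r\,w_\alpha\min\{\pos_r(\alpha),\sqrt\omega\}&\le C\omega^2.\label{eq:proxB}
\end{align}
\end{theorem}

\begin{proof}[Proof of \eqref{eq:proxA}]
Let $U$ be the set of changed items of this side and $S$ that of the other side. The $r$-th items of different classes have different weights, so $w(U)\ge\frac12\sum_{r\ge1}k_r^2$. We may thus assume $w(U)\ge2\omega$, and then $w(S)\ge w(U)/2$ by \textsc{Lemma} \ref{lem:basic} (i).

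The terms with $k_r\le1$ add up to at most $4\omega$, and those with $rk_r<\omega^{1/4}$ add up to $O(\sqrt\omega\log\omega)$. For each other $r\in\D$, take the $P=\lfloor k_r/2\rfloor$ lightest classes with $n(\alpha)\ge r$, and let $U_r$ consist of their items $(\alpha,i)$ with $r/2<i\le r$. The sets $U_r$ are disjoint, and $\sum_rw(U_r)\le w(U)/2\le w(S)$.

Apply \textsc{Lemma} \ref{lem:gadget} successively to each $U_r$ and the unused part of $S$, with $\rho=\lceil r/2\rceil$ and $j=\lfloor P\rho/4\rfloor\ge c\,\omega^{1/4}$. The condition on subset sums is \textsc{Lemma} \ref{lem:basic} (ii). The condition on weights holds because a gadget takes no more weight from $S$ than from $U$. We obtain disjoint gadgets $G_r$ with at least $c\,rk_r^2$ levels each. The leftover $R\subseteq S$ satisfies
\[
w(R)\ge\sum_rw(U_r)-\sum_rw(G_r\cap S)\ge\sum_r\sigma(G_r).
\]
A set $T$ as in \textsc{Lemma} \ref{lem:chain} would contradict \textsc{Lemma} \ref{lem:basic} (ii). Hence there are at most $4\omega$ levels in total.
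\end{proof}

\begin{proof}[Proof of \eqref{eq:proxB}]
Write $\pi_r(\alpha)=\min\{\pos_r(\alpha),\sqrt\omega\}$. The terms with $\pi_r(\alpha)\le2$ add up to at most $2w(E)\le4\omega^2$. For $r,P\in\D$ define
\begin{align*}
S_{r,P}&=\{(\alpha,i):\ r<i\le2r,\ \ n(\alpha)\ge2r,\ \ 2P<\pi_r(\alpha)\le4P\},\\
U_{r,P}&=\{(\alpha,i):\ r/2<i\le r,\ \ n(\alpha)\le r/2,\ \ P<\pos_r(\alpha)\le2P\}.
\end{align*}
The former sets consist of changed items and the latter of unchanged items, and all of them are pairwise disjoint. It suffices to show that $\sum P\,w(S_{r,P})\le C\omega^2$, over the pairs with $S_{r,P}\neq\emptyset$. For these pairs $P<\sqrt\omega$ and, for an absolute constant $C_2\ge1$,
\begin{equation}\label{eq:Ssize}
w(S_{r,P})\le C_2\,Pr\,\omega .
\end{equation}
Indeed, $S_{r,P}$ meets at most $2P$ classes if $4P<\sqrt\omega$. Otherwise it meets at most $k_1\le C\sqrt\omega\le4CP$ classes, by \eqref{eq:proxA}.

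We discard two kinds of pairs. First, those with $w(S_{r,P})<\omega^{5/4}$ contribute $O(\omega^{7/4}\log^2\omega)$. Second, consider those for which $U_{r,P}$ meets fewer than $P/2$ classes. Exactly $P$ classes have $P<\pos_r(\alpha)\le2P$, so in this case $k_{\lceil r/2\rceil}>P/2$. By \eqref{eq:Ssize}, a geometric sum over $P$, and \eqref{eq:proxA}, these pairs contribute at most $C\omega\sum_{r\in\D}r\,k_{\lceil r/2\rceil}^2\le C\omega^2$.

Index the remaining pairs by $b\in[m]$, where $m=O(\log^2\omega)$, and write $U_b,S_b,P_b$ accordingly. Put $U=\bigcup_bU_b$ and $S=\bigcup_bS_b$. If $(\alpha,i)\in U_{r,P}$ and $(\alpha',i')\in S_{r,P}$, then
\[
e(\alpha,i)\le e(\alpha,r)<e(\alpha',r)<e(\alpha',i').
\]
Thus there are thresholds $\theta_b$ with $e<\theta_b$ on $U_b$ and $e>\theta_b$ on $S_b$. In particular, $\Sums(U_b)\cap\Sums(S_b)=\{0\}$ by \textsc{Lemma} \ref{lem:basic} (iii). Number the pairs so that $\theta_m$ is the largest threshold. Choose $R\subseteq S_m$ such that both $R$ and $S_m\setminus R$ weigh at least $w(S_m)/3$. Then $w(R)\ge\omega^{5/4}/3\ge3\omega m$.

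Apply \textsc{Lemma} \ref{lem:gadget} to $U_b$ and $S_b\setminus R$, with $j=\lfloor w(S_b)/(16C_2\omega)\rfloor$. Here $j\ge c\,\omega^{1/4}$ and $2j\omega\le w(S_b)/8$, while \eqref{eq:Ssize} gives $j\le\#U_b/4$. We obtain disjoint gadgets $G_b$ with at least $cP_b\,w(S_b)/\omega$ levels each. A set $T$ as in \textsc{Lemma} \ref{lem:chain} would satisfy $w(T\cap U)=w(T\cap S)$ and
\[
\sum_{T\cap U}e(i)w(i)-\sum_{T\cap S}e(i)w(i)
<\sum_b\theta_b\,\sigma(T\cap G_b)+\theta_m\,\sigma(T\cap R)\le\theta_m\,\sigma(T)=0,
\]
contradicting \textsc{Lemma} \ref{lem:basic} (iii). Hence $\sum_bcP_b\,w(S_b)/\omega\le4\omega$, as required.
\end{proof}

\section{Worst Case Analysis of the Odd/Even Split}

We now study divisions that separate the odd from the even items, as those of \cite{MM20} do.

\subsection{The performance ratio}

The ratio $1/2$ is classically tight for the extended greedy algorithm \cite{KPP04}. The next theorem shows that exact leaves, randomization and repeated attempts, all taken together, do not improve it for parity divisions.

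\begin{theorem}\label{thm:half}
For every $\eta>0$ and every integer $N\ge1$ there are a capacity and weights with the following property. For every random list $\T_1,\dots,\T_N$ of parity divisions, some profit vector satisfies \textsc{Hypothesis} \ref{hyp} with $\omega=\delta$, passes the branching test, and has
\[
\Exp\max_{k\le N}z^*_{\T_k}\le\big(\tfrac12+\eta\big)z^*.
\]
\end{theorem}
\begin{proof}
Let $K,n$ be large integers, $a_i=2nK^i$, $\delta=a_{n+1}$ and $\mu=4n$. For $i\in[n]$ put $w(2i-1)=a_i$ and $w(2n+2i)=\delta-a_i$, and call the latter items heavy. The other $2n$ items have weight $1$. For $t\in[n]$, the $t$-th profit vector is given by
\[
g(i)=\begin{cases}\delta/a_t,&i\le2t-1,\\ 1,&2t\le i\le2n+2t,\\ 1/K,&i>2n+2t.\end{cases}
\]
The items $2t-1$ and $2n+2t$ fit together, so $z^*\ge(2-1/K)\delta$. The items before $2t-1$ weigh at most $a_0+\dots+a_{t-1}\le a_t/(K-1)$, so their total profit is at most $\delta/(K-1)$. Likewise, the items that are not heavy weigh at most $\delta/(K-1)$ in total. Item $2t-1$ has the largest profit, namely $\delta$, and belongs to $x^{\gr}$. Hence the branching test is passed.

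Consider a parity division, and let $\delta'$ be the total capacity of its leaves that contain odd items. If $\delta'<a_t$, item $2t-1$ cannot be packed, and the value is at most $\delta+\delta/(K-1)$. If $\delta'>a_t$, no heavy item of efficiency $1$ can be packed, and the value is at most $\delta+2\delta/(K-1)+\delta/K$. For large $K$, the ratio is therefore at most $\frac12+\frac\eta2$ unless $\delta'=a_t$. For some $t$, the list contains a division with $\delta'=a_t$ with probability at most $N/n$. Taking $n\ge2N/\eta$ completes the proof.
\end{proof}

\subsection{The misallocation}

Our remaining examples have weights so close to $\omega$ that the capacity only limits the number of items.

\begin{lemma}\label{lem:two}
Suppose that $\sum_i(\omega-w(i))<\omega$ and $\delta=N\omega$, with $1\le N<\mu$. Then a set is feasible if and only if it has at most $N$ items. Moreover, let $\Pi,\Pi'$ be two instances with these data and with unique optimal solutions $x,x'$. Then every division satisfies
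\[
\Delta(\Pi,\T)+\Delta(\Pi',\T)\ge\frac\omega2\sum_\ell\big|\#(x\cap V_\ell)-\#(x'\cap V_\ell)\big|-2\omega .
\]
\end{lemma}
\begin{proof}
Any $N$ items weigh at most $N\omega$, and any $N+1$ items weigh more. In particular $\#x=\#x'=N$, so the numbers $\omega\,\#(x\cap V_\ell)-\delta_\ell$ add up to zero. Therefore
\[
\Delta(\Pi,\T)\ge\sum_\ell\big(\omega\,\#(x\cap V_\ell)-\delta_\ell\big)^+-\omega
=\frac12\sum_\ell\big|\omega\,\#(x\cap V_\ell)-\delta_\ell\big|-\omega .
\]
Add the same estimate for $x'$ and use the triangle inequality.
\end{proof}

\begin{theorem}\label{thm:parity}
\begin{enumerate}[(i)]
\item Let $\omega\ge3$. Every randomized ordinal rule producing parity divisions has $\Exp\,\Delta(\Pi,\T)\ge\omega(\omega-6)/4$ on some instance that passes the branching test.
\item Every division with $w(x^{\gr}\cap V_\ell)\le\delta_\ell$ for all $\ell$ has $\Delta(\Pi,\T)<2\omega^2$.
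\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $q=\lfloor(\omega-1)/2\rfloor$, $\mu=6q$ and $\delta=4q\omega$. The odd items of $[4q]$ have weight $\omega-1$, and all other items have weight $\omega$. Let $\Pi$ have $g\equiv1$. Its unique optimal solution consists of the $4q$ items of weight $\omega$, of which $q$ are odd. Let $\Pi'$ have $g=2$ on $[4q]$ and $g=1$ elsewhere. Its unique optimal solution is $[4q]$, which has $2q$ odd items. In both instances $x^{\gr}=[4q]$ contains a most profitable item. By \textsc{Lemma} \ref{lem:two}, every parity division has $\Delta(\Pi,\T)+\Delta(\Pi',\T)\ge(q-2)\omega$. The rule uses the same distribution on both instances, so one of the two expectations is at least $(q-2)\omega/2\ge\omega(\omega-6)/4$.

(ii) By \textsc{Lemma} \ref{lem:basic} (iv), $\Delta(\Pi,\T)\le w(x^*\setminus x^{\gr})<2\omega^2$.
\end{proof}

\begin{remark}
Splitting a leaf further cannot increase $z^*_\T$ or decrease $\Delta$. By \textsc{Remark} \ref{rem:source} (ii), both theorems therefore apply to Algorithm 2 of \cite{MM20} with its branching test, provided that its minimum leaf size allows the root to be split.
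\end{remark}

\section{Performance Estimates for Balanced Ordinal Rules}

Throughout this section $h\ge1$, $\nu=2^h\le\omega$, and $\omega$ exceeds a suitable absolute constant. All divisions are balanced of height $h$.

\subsection{Lower bounds}

Given positive integers $r_0,r_1,\dots$, finitely many, let \textbf{type} $t$ consist of $r_t$ items of weight $\omega-t$, and number all the items by increasing weight. Assume that $\sum_tt\,r_t<\omega$ and that $\mu=\sum_tr_t$ is even, and put $\delta=\mu\omega/2$.

Let $x$ be a union of types with $\#x=\mu/2$. The instance $\Pi_x$ has profit $\omega+1$ on $x$ and $\omega$ elsewhere. It satisfies \textsc{Hypothesis} \ref{hyp}, because $\omega/v>(\omega+1)/v'$ for integers $1\le v<v'\le\omega$. Hence all the instances $\Pi_x$ have the same ordinal data. By \textsc{Lemma} \ref{lem:two}, $x$ is the unique optimal solution of $\Pi_x$, and with $\bar x=[\mu]\setminus x$,
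\begin{equation}\label{eq:disc}
\Delta(\Pi_x,\T)+\Delta(\Pi_{\bar x},\T)\ge\frac\omega2D(x)-2\omega,\qquad
D(x)=\sum_\ell\big|\#(x\cap V_\ell)-\#(\bar x\cap V_\ell)\big| .
\end{equation}

We build $x$ by matching types of equal size and choosing one type from each pair. Let $m_{\ell t}$ be the number of items of type $t$ in $V_\ell$. For a pair $u=\{t,t'\}$ with $t<t'$, put $b_{\ell u}=m_{\ell t}-m_{\ell t'}$. Encoding the choices by signs $\eps_u$, we have
\[
D(x)=\sum_\ell\Big|\sum_u\eps_ub_{\ell u}\Big| .
\]
The randomized bound will use the rows of the matrix $(b_{\ell u})$, and the deterministic bound its columns.

\begin{lemma}\label{lem:match}
Consider an even number $k$ of types with $r$ items each, and suppose that no leaf has more than $k/2$ items. A uniformly random perfect matching of these types has $\Exp\sum_{\ell,u}|b_{\ell u}|\ge kr/2$.
\end{lemma}
\begin{proof}
Call an item unmatched if its leaf contains no item of the partner type. The sum is at least the number of unmatched items. Each leaf misses at least $k/2$ of the types, so each of the $kr$ items is unmatched with probability at least $1/2$.
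\end{proof}

\begin{theorem}\label{thm:lower}
For large $\omega$ and $2\le2^h\le\omega$,
\[
\text{(i)}\quad\Delta_{\mathrm{rand}}(\omega,h)\ge c\,\omega^{5/4}\,2^{3h/4},\qquad\qquad
\text{(ii)}\quad\Delta_{\mathrm{det}}(\omega,h)\ge c\,\omega^{3/2}\sqrt h .
\]
\end{theorem}
\begin{proof}
(i) Take $k=2\lfloor\sqrt{\omega/\nu}\rfloor\ge\sqrt{\omega/\nu}$ types with $r=\nu/2$ items each. Then $\sum_tt\,r_t<rk^2/2\le\omega$, and every leaf has at most $k/2$ items. Fix a division, and choose the matching and the signs uniformly at random. There are $k/2$ pairs. By \textsc{Theorem} \ref{thm:prob} (i), the Cauchy--Schwarz inequality and \textsc{Lemma} \ref{lem:match},
\[
\Exp\,D(x)\ge\frac1{\sqrt{3k/2}}\ \Exp\sum_{\ell,u}|b_{\ell u}|\ge r\sqrt{k/6}\ge c\,\nu^{3/4}\omega^{1/4}.
\]
The sets $x$ and $\bar x$ have the same law, so \eqref{eq:disc} gives
\[
\Exp_x\,\Delta(\Pi_x,\T)\ge\frac\omega4\,\Exp\,D(x)-\omega\ge c\,\nu^{3/4}\omega^{5/4}.
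\]
This holds for every division, and the distribution chosen by an ordinal rule does not depend on $x$. Averaging over that distribution yields an $x$ with the required bound.

(ii) We use several multiplicities at once, each of which will contribute equally. Put $q=\lceil h/4\rceil$, and let $k$ be the largest multiple of $2^q$ not exceeding $\sqrt{\omega/(2q)}$. Since $2^q\le2\omega^{1/4}$, we have $k\ge\frac12\sqrt{\omega/(2q)}$. For $j=0,\dots,q-1$, group $j$ consists of $k/2^j$ types with $4^j$ items each. Assign the values $t=0,1,2,\dots$ first to group $q-1$, then to group $q-2$, and so on. Group $j$ has $k2^j$ items, all with $t<2k/2^j$. Therefore $\sum_tt\,r_t<2qk^2\le\omega$.

The number of items is $\mu=k(2^q-1)$, and $(2^q-1)2^q\le2^h$ for every $h\ge1$. Hence every leaf has at most $k/2^q$ items, which is half the number of types in the smallest group. Consider the division chosen by a deterministic rule. By \textsc{Lemma} \ref{lem:match}, each group $j$ has a matching with $\sum_{\ell,u}|b_{\ell u}|\ge k2^j/2$. A column $b_u=(b_{\ell u})_\ell$ of this group has at most $2\cdot4^j$ nonzero entries, so $\|b_u\|_2\ge\|b_u\|_1/(2^j\sqrt2)$. Summing over all groups,
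\[
\sum_u\|b_u\|_2\ge\frac{qk}{2\sqrt2}.
\]
Apply \textsc{Theorem} \ref{thm:prob} (i) to each column and average. We find signs $\xi_\ell$ with $\sum_u|\sum_\ell\xi_\ell b_{\ell u}|\ge qk/5$. Let $\eps_u$ be the sign of the inner sum, chosen arbitrarily when that sum is zero. The corresponding $x$ has
\[
D(x)\ge\sum_\ell\xi_\ell\sum_u\eps_ub_{\ell u}\ge\frac{qk}5\ge c\sqrt{h\,\omega}.
\]
By \eqref{eq:disc}, either $\Pi_x$ or $\Pi_{\bar x}$ gives the bound.
\end{proof}

\subsection{A rule attaining the bounds}

\textsc{Algorithm} \ref{alg} computes the capacities from the greedy solution, as \cite{MM20} does, but it lists the items by weight class before distributing them. Dealing rows by independent permutations is the classical permuted block design, which is also used for Subset Sum in \cite[Section 5.3]{Vau26}. What matters here is the order of the list: it makes the changed items of each class an interval, whatever the profits are.

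\begin{algorithm}[H]
\caption{Stratified division of height $h$.}\label{alg}
\begin{algorithmic}[1]
\State Compute $x^{\gr}$ and the classes of \textsc{Definition} \ref{def:classes}.
\State List the classes one after another, each in its own order.
\State Cut the list into rows of $\nu=2^h$ consecutive items, padding the last row with blanks.
\State Assign each row to the leaves by an independent, uniformly random bijection.
\State Let $\delta_\ell$ be $w(x^{\gr}\cap V_\ell)$ plus a share of the slack, divided as evenly as possible.
\end{algorithmic}
\end{algorithm}

The rule is ordinal and its divisions are balanced.

\begin{theorem}\label{thm:upper}
Let $\omega$ be large and $2\le2^h\le\omega$. Fix the capacity and the weights, and let $\Pi$ range over the instances with these data that satisfy \textsc{Hypothesis} \ref{hyp}. The division $\T$ of \textsc{Algorithm} \ref{alg} satisfies
\begin{enumerate}[(i)]
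\item $\sup_\Pi\Exp\,\Delta(\Pi,\T)\le C\,\omega^{5/4}\,2^{3h/4}$,
\item $\Exp\,\sup_\Pi\Delta(\Pi,\T)\le C\big(\omega^{3/2}\sqrt h+\omega^{5/4}\,2^{3h/4}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $\Pi$ take $x^*$ as in \textsc{Section} \ref{sec:structure}. A row is \emph{full} if it consists of $\nu$ changed items of a single class. A changed item outside the full rows is \emph{loose}. Class $\alpha$ has at most $\min\{n(\alpha),2\nu\}$ loose items. By \eqref{eq:proxA} and monotonicity, $k_r\le C\sqrt{\omega/r}$ for all $r\ge1$, on both sides. Summing over $r\le2\nu$, there are at most $C\sqrt{\nu\omega}$ loose items.

Let $a_i=w(i)$ for loose $i\in I_+$ and $a_i=-w(i)$ for loose $i\in I_-$. Let $a_i=0$ for all other items and for the blanks. Then
\begin{equation}\label{eq:tau}
\|a\|_2\le\tau:=C\,\omega^{5/4}\nu^{1/4}.
\end{equation}
Put $\mathbf Y_\ell(a)=\sum_{i\in V_\ell}a_i$ and $\bar Y(a)=\frac1\nu\sum_ia_i$. A full row affects all the leaves equally, so
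\[
w(x^*\cap V_\ell)-w(x^{\gr}\cap V_\ell)=\mathbf Y_\ell(a)-\bar Y(a)+\frac{w(x^*)-w(x^{\gr})}\nu .
\]
Since $\delta_\ell\ge w(x^{\gr}\cap V_\ell)$, \textsc{Lemma} \ref{lem:basic} (i) yields
\begin{equation}\label{eq:reduce}
\Delta(\Pi,\T)\le\omega+\sum_\ell\big|\mathbf Y_\ell(a)-\bar Y(a)\big| .
\end{equation}

(i) The variable $\mathbf Y_\ell(a)$ is a sum of independent terms, one chosen uniformly from each row. Its mean is $\bar Y(a)$ and its variance is at most $\|a\|_2^2/\nu$. The expectation of the sum in \eqref{eq:reduce} is therefore at most $\tau\sqrt\nu$, which proves (i).

(ii) Let $\A$ be the finite set of vectors $a$ arising from all the instances $\Pi$. We must bound the expectation of $\mathbf F=\max_{a\in\A}\sum_\ell|\mathbf Y_\ell(a)-\bar Y(a)|$.

\emph{Step 1: symmetrization.} Label the leaves by $\{0,1\}^h$, with addition $\oplus$ modulo two. As $\bar Y(a)=\frac1\nu\sum_t\mathbf Y_{\ell\oplus t}(a)$, we have
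\[
\mathbf F\le\frac1\nu\sum_{t\ne0}\mathbf F_t,\qquad
\mathbf F_t=\max_{a\in\A}\sum_\ell\big|\mathbf Y_\ell(a)-\mathbf Y_{\ell\oplus t}(a)\big| .
\]
Fix $t\ne0$, and let $J$ contain one leaf of each pair $\{\ell,\ell\oplus t\}$. For each row and each pair, independently, swap the two entries with probability $1/2$. This preserves the law of the partition. Hence $\mathbf F_t$ has the law of
\[
2\max_{a\in\A}\sum_{\ell\in J}\Big|\sum_{i\in V_\ell}\eps_ia_i-\sum_{i\in V_{\ell\oplus t}}\eps_ia_i\Big| ,
\]
where $\eps_i$ is the random sign attached to the row and the pair of $i$. Given the partition, the signs of the items in the leaves of $J$ are independent, and so are those of the items in the other leaves. By the triangle inequality,
\[
\Exp\,\mathbf F\le4\max_{(V_\ell)}\ \Exp\max_{a\in\A}\sum_\ell\Big|\sum_{i\in V_\ell}\eps_ia_i\Big| ,
\]
where now the partition is fixed and all the signs are independent.

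Let $f(y)=\max_{a\in\A}\sum_iy_ia_i$. This function is convex, and it is $\tau$-Lipschitz by \eqref{eq:tau}. Expanding the $\nu$ absolute values shows that the last random variable is the maximum of $2^\nu$ variables distributed as $f(\eps)$. \textsc{Theorem} \ref{thm:prob} (iii) gives
\begin{equation}\label{eq:sym}
\Exp\,\mathbf F\le4\,\Exp f(\eps)+C\tau\sqrt\nu .
\end{equation}

\emph{Step 2: one class.} The loose items of a class $\alpha$ depend only on $n(\alpha)$. For $r\in\D$ with $2r\le\#\alpha$, let $\mathbf M_{\alpha,r}$ be the maximum, over the values $2r\le n(\alpha)<4r$ with $n(\alpha)\le\#\alpha$, of the absolute value of the sum of the signs of these items.

The rows cut the first $\min\{4r,\#\alpha\}$ items of $\alpha$ into at most $4r/\nu+2$ pieces, each of length at most $\min\{4r,\nu\}$. The loose items form initial segments of at most two pieces. By \textsc{Theorem} \ref{thm:prob} (ii),
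\[
\Exp\,\mathbf M_{\alpha,r}^4\le\beta_r^4,\qquad\beta_r:=C\big(r\min\{r,\nu\}\big)^{1/4}.
\]
Consequently $\Exp(\mathbf M_{\alpha,r}-y)^+\le\min\{\beta_r,\beta_r^4/y^3\}$ for $y>0$. For fixed $r$, the positions $\pos_r(\alpha)$ on one side are distinct positive integers. Thus, for any $\lambda>0$,
\begin{equation}\label{eq:excess}
\sum_{r\in\D}\sum_\alpha\Exp\big(\mathbf M_{\alpha,r}-\lambda r\pos_r(\alpha)\big)^+
\le\sum_{r\in\D}\frac2{\lambda r}\int_0^\infty\min\Big\{\beta_r,\frac{\beta_r^4}{y^3}\Big\}\,dy
=\sum_{r\in\D}\frac{3\beta_r^2}{\lambda r}\le\frac{Ch}\lambda .
\end{equation}
The last step uses $\beta_r^2/r\le C\min\{1,\sqrt{\nu/r}\}$.

\emph{Step 3: all classes.} Let $a\in\A$. The classes with $n(\alpha)=1$ contribute at most $C\omega^{3/2}$ to $\sum_i\eps_ia_i$, by \eqref{eq:proxA}. For a class with $n(\alpha)\ge2$, take $r\in\D$ with $2r\le n(\alpha)<4r$. If $\pos_r(\alpha)>\sqrt\omega$, we bound its contribution by $4rw_\alpha$, and these bounds add up to at most $C\omega^{3/2}$ by \eqref{eq:proxB}. Otherwise its contribution is at most
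\[
w_\alpha\mathbf M_{\alpha,r}\le\lambda\,r\,w_\alpha\pos_r(\alpha)+\omega\big(\mathbf M_{\alpha,r}-\lambda r\pos_r(\alpha)\big)^+ .
\]
The first terms add up to at most $C\lambda\omega^2$, by \eqref{eq:proxB}. Extending the sum of the second terms to all pairs $(\alpha,r)$ gives a bound that does not depend on $a$. Hence \eqref{eq:excess} implies
\[
\Exp f(\eps)\le C\big(\omega^{3/2}+\lambda\omega^2+\omega h/\lambda\big).
\]
With $\lambda=\sqrt{h/\omega}$ this is at most $C\omega^{3/2}\sqrt h$. Together with \eqref{eq:reduce} and \eqref{eq:sym}, it proves (ii).
\end{proof}

\begin{corollary}\label{cor:main}
There is an absolute constant $\omega_0$ such that, for $\omega\ge\omega_0$ and $2\le2^h\le\omega$,
\[
\Delta_{\mathrm{rand}}(\omega,h)=\Theta\big(\omega^{5/4}\,2^{3h/4}\big),\qquad
\Delta_{\mathrm{det}}(\omega,h)=\Theta\big(\omega^{3/2}\sqrt h+\omega^{5/4}\,2^{3h/4}\big),
\]
with absolute implied constants.
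\end{corollary}
\begin{proof}
The lower bounds follow from \textsc{Theorem} \ref{thm:lower} and $\Delta_{\mathrm{det}}\ge\Delta_{\mathrm{rand}}$. The randomized upper bound is \textsc{Theorem} \ref{thm:upper} (i). By part (ii), for any ordinal data some outcome of \textsc{Algorithm} \ref{alg} satisfies the deterministic bound for all profits at once. Selecting such an outcome defines a deterministic ordinal rule.
\end{proof}

\begin{remark}
The sum in \eqref{eq:reduce} never exceeds $2\|a\|_1\le C\omega^{3/2}\sqrt\nu$. For fixed $h$, it is therefore enough to deal the rows of \textsc{Algorithm} \ref{alg} without shuffling to attain the optimal deterministic order $\omega^{3/2}$.
\end{remark}

\section{Conclusions and Final Discussion}

\begin{enumerate}[(i)]
\item The certificate $1/2$ of \cite{MM20} cannot be raised as long as odd and even items are separated and the capacities come from a bounded list of ordinal choices.

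\item For one iteration, the worst case misallocation has order $\omega^2$ for the odd/even split, $\omega^{3/2}$ for the best deterministic balanced ordinal rule, and $\omega^{5/4}$ for the best randomized one. The greedy capacities of \cite{MM20} suffice in all three cases, so the whole gain comes from the distribution of the items.

\item In the range $2\le2^h\le\omega$, randomization gains an unbounded factor exactly when $2^h=o(\omega^{1/3}\log^{2/3}\omega)$. When $2^h$ reaches the order of $\omega$, no balanced ordinal rule beats the odd/even split by more than a constant factor.

\item \textsc{Theorem} \ref{thm:lower} concerns exact optimality. Its instances have nearly equal profits, so it does not imply a large loss in value. We leave open the best performance ratio under a given budget of transferred capacity, as well as an efficient deterministic rule attaining \textsc{Corollary} \ref{cor:main} for growing $h$.
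\end{enumerate}

\end{document}
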